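# On the Optimal Number of Block-Regularized Solves for Gaussian Total Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-regularized splitting (BRS) preconditioner for indefinite least-squares problems and its relaxed variant (RBRS) contain a free positive definite matrix $S$. We determine how much a good choice of $S$ can achieve on total least-squares problems with independent, identically distributed centered Gaussian data. There are $n$ unknowns and $p$ equations, and $s=\sqrt{n/p}$ stays in a compact subinterval of $(0,1)$. We consider all randomized methods that access the Gram matrix $P$ through products and exact solves with $P+S$, where $S\succeq0$ may be chosen afresh at each step from the earlier answers. If $\log n\ll\log(1/\varepsilon)\le n^{1/5}$, then with probability tending to one, relative error $\varepsilon$ requires
$$
(1-o(1))\,\frac{(1-s)^{1/3}}{1+s}\,n^{1/3}\Big(\frac32\log\frac1\varepsilon\Big)^{2/3}
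$$
steps. RBRS-preconditioned GMRES with a small scalar $S$ attains this count, including the constant. Even relative error $1/2$ requires at least a constant times $(n/\log n)^{1/3}$ steps.

## 1 Introduction

The indefinite least-squares (ILS) problem [1] is
$$
\min_x\ (b-Ax)^T\mathcal J(b-Ax),\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad \mathcal J=\operatorname{diag}(I_p,-I_q).
$$
Its solution is unique when $H=A_1^TA_1-A_2^TA_2$ is symmetric positive definite (SPD). A principal application is total least squares (TLS) [2], where $A_2$ is a multiple of the identity.

Block splittings reduce the ILS problem to a sequence of definite systems. Xin and Meng [3] solve with $P=A_1^TA_1$. Kaveh Shaldehi and Khojasteh Salkuyeh [4] replace $P$ by a shifted matrix and bound the number of GMRES steps by $n+q+1$. Khatun [5] introduced the BRS and RBRS preconditioners, which contain an arbitrary SPD matrix $S$. That paper proves unconditional convergence of the BRS iteration and places the RBRS spectrum in $(0,1]$. It also reports two or three GMRES steps on a random TLS family at every size tested. It is natural to ask whether some rule for choosing $S$ keeps the count bounded as $n$ grows.

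Lower bounds for methods that use only matrix–vector products are known for principal component analysis [6], linear regression [7] and general linear systems [8]. They do not cover exact solves with adaptively chosen matrices $P+S$. For specific algorithms, Deift and Trogdon [9] found the scale $n^{2/3}$ for inverse iteration on sample covariance matrices. The scale $n^{1/3}$ is familiar from tridiagonal models of the spectral edge [10], and superlinear convergence of Krylov methods is explained in [11]. These works suggest the exponents in our upper bound. To our knowledge, the matching lower bound is new.

Our contributions, all for the Gaussian model of Section 2, are as follows.

- We find the conditional law of a Wishart matrix after adaptive regularized solves. This extends the lemma of Braverman, Hazan, Simchowitz and Woodworth [7] for products.
- We prove a lower bound for every method based on products and regularized solves. It includes the BRS iteration and BRS-preconditioned GMRES with variable parameters, and it rules out iteration counts independent of $n$.
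- We show that RBRS with a small scalar $S$ attains the bound, with the same constant, when $\log n\ll\log(1/\varepsilon)\le n^{1/5}$.

Section 2 defines the problem and the methods. Section 3 bounds the progress of one step. Section 4 proves the lower and upper bounds, Section 5 applies them to a Gaussian version of the test family of [5], and Section 6 concludes.

**Notation:** Norms are Euclidean or spectral unless marked otherwise. Eigenvalues are listed in increasing order, and $t_+=\max(t,0)$. We write $\mathcal W(m,\nu)$ for the law of $G^TG$, where $G\in\mathbb R^{\nu\times m}$ has independent $N(0,1/p)$ entries. Positive constants $c,C$ do not depend on $n$ or on the method. Arithmetic is exact.

## 2 Regularized Solves for a Random ILS Problem

Let $X\in\mathbb R^{p\times n}$ and $d\in\mathbb R^p$ have independent $N(0,1/p)$ entries. We let $n\to\infty$ with $s=\sqrt{n/p}$ in a fixed compact subinterval of $(0,1)$. Put
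$$
W=[X\ d]^T[X\ d]=\begin{bmatrix}P&g\\g^T&d^Td\end{bmatrix},\qquad \lambda=\lambda_1(W).
$$
The TLS problem is the ILS problem with $A_1=X$, $A_2=\sqrt\lambda\,I_n$ and $b=(d,0)$. Almost surely $H=P-\lambda I$ is SPD, and the solution is $x_*=H^{-1}g$. The unit eigenvector $u$ of $W$ for $\lambda$ is proportional to $(x_*,-1)$.

**Definition.** A *$k$-query method* receives $g$, $d^Td$ and $\lambda$, makes $k$ queries, and returns a vector $\hat x$. A query is either a product $Py$ or a solve $(P+S)^{-1}y$ with $S\succeq0$. The queries and the output are arbitrary Borel functions of the data received so far and of independent randomness.

The augmented matrix and the preconditioner of [5] are
$$
\mathcal K=\begin{bmatrix}I&A_1&0\\-A_1^T&0&A_2^T\\0&A_2&I\end{bmatrix},\qquad
\mathscr P=\begin{bmatrix}(1+\alpha)I&A_1&0\\-A_1^T&S&0\\0&A_2&(1+\alpha)I\end{bmatrix},
$$
with $\alpha>0$ for BRS and $\alpha=0$ for RBRS. The solution of $\mathscr Pw=r$ is
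$$
w_2=\big(P+(1+\alpha)S\big)^{-1}\big((1+\alpha)r_2+X^Tr_1\big),\quad w_1=\frac{r_1-Xw_2}{1+\alpha},\quad w_3=\frac{r_3-\sqrt\lambda\,w_2}{1+\alpha}.
$$
This is one query, and it also determines $Pw_2$.

Start, as in [5], from $(d,0,0)$. Every first block is then a known combination of $d$ and the vectors $Xw_2$, so its product with $X^T$ and all inner products are known. Hence the BRS iteration, GMRES and flexible GMRES with $k$ applications of $\mathscr P^{-1}$ are $k$-query methods, even when $\alpha$ and $S$ are chosen adaptively.

**Remark 1.** Some restriction on the information used to form $S$ is necessary. For large $t$, the matrix $S=tH-\lambda I$ is SPD and $P+S=(1+t)H$. The inner system is then the original problem.

Identify $\mathbb R^n$ with $e_{n+1}^\perp$. Let $V_j$ be spanned by $e_{n+1}$ and, over the first $j$ queries, the answers to the solves and the arguments of the products. The action of $W$ on $V_j$ is known. A query whose answer is already determined can be replaced by a product with a vector outside $V_j$, and we always make this replacement. In the decomposition $V_j\oplus V_j^\perp$, the blocks $W_{11},W_{21}$ are known, and the *unexplored block* is
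$$
Y_j=W_{22}-W_{21}W_{11}^{-1}W_{21}^T .
$$

Call a random SPD matrix $Y$ of order $n-j$ *$j$-tilted* if its density is proportional to
$$
(\det Y)^{(p-n-2)/2}\,e^{-p\operatorname{tr}Y/2}\prod_{i=1}^{l}\det(Y+S_i) \tag{2.1}
$$
for some $l\le j$ and fixed $S_i\succeq0$. The case $l=0$ is $\mathcal W(n-j,p-j-1)$. The case $l=j$ with all $S_i=0$ is $\mathcal W(n-j,p+j-1)$.

**Lemma 2.1.**

(i) *Let $Y$ be $j$-tilted. Let $w$ be a fixed nonzero vector, or let $w=(Y+S)^{-1}y$ with fixed $S\succeq0$ and $y\ne0$. Given $w$ and $Yw$, the Schur complement $Y'$ of $Y$ on $w^\perp$ is $(j+1)$-tilted. If $Y\sim\mathcal W(n-j,p+j-1)$ and $w=Y^{-1}y$, its conditional law is $\mathcal W(n-j-1,p+j)$.*

(ii) *Run a deterministic method with a fixed number in place of $\lambda$. Given its data after $j$ queries, $Y_j$ is $j$-tilted. The next query is equivalent to revealing $w$ and $Y_jw$ as in (i), and $V_{j+1}=V_j\oplus\operatorname{span}(w)$.*

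*Proof.* (i) The differential of $Y\mapsto(Y+S)^{-1}y$ is $F\mapsto-(Y+S)^{-1}Fw$. It is surjective, and its normal Jacobian is $\det(Y+S)^{-1}$ times a function of $w$. By the coarea formula, the conditional density on the affine space $\{Yw=y-Sw\}$ is proportional to (2.1) times $\det(Y+S)$. For fixed $w$ the conditioning is linear and no factor appears.

On this affine space, $Y=\ell\ell^T+(0\oplus Y')$, where $\ell=Yw/\sqrt{w^TYw}$ is known. Thus $\det Y$ is a constant times $\det Y'$, and $\operatorname{tr}Y-\operatorname{tr}Y'$ is constant. Each $\det(Y+S_i)$ is a constant times $\det(Y'+S_i')$, where $S_i'\succeq0$ is the Schur complement of $\ell\ell^T+S_i$. If $S_i=0$, then $S_i'=0$. The new factor is treated in the same way.

(ii) The Bartlett decomposition gives $Y_0\sim\mathcal W(n,p-1)$, independently of $g$ and $d^Td$. After $j$ queries, $P+S$ is a known positive semidefinite matrix plus $0\oplus Y_j$. Eliminating the coordinates in $V_j\cap\mathbb R^n$ reduces a solve to $(Y_j+S')w=y'$ with known $S'\succeq0$ and $y'$. The eliminated coordinates are a known affine function of $w$. Similarly, a product reveals $Y_jw$ for a known $w$. Now use (i) and induction. ∎

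## 3 Spectral Analysis of the Unexplored Block

Set
$$
E=(1-s)^2,\qquad \kappa=\frac{1+s}{1-s},\qquad \eta(t)=\frac{s(1-s^2)t}{n},\qquad \rho(t)=2\sqrt{\frac{\eta(t)}{s}},
$$
$$
k_0=Bn^{1/3}(\log n)^{2/3},\qquad \rho_j=\rho(j+k_0),\qquad \mathcal I=\{z:|z-E|\le(\log n/n)^{2/3}\}.
$$
In this section $j\le n^{0.49}$. For a given $\theta\in(0,1)$, each statement holds for sufficiently large fixed $B$ and then for all sufficiently large $n$.

For $\mathcal W(m,\nu)$, put $E_\pm=(\sqrt\nu\pm\sqrt m)^2/p$. Let $\mu(t)$ be the mass of $(-\infty,t]$ under the Marchenko–Pastur density
$$
\frac{p\sqrt{(E_+-x)(x-E_-)}}{2\pi x},\qquad E_-\le x\le E_+,
$$
whose total mass is $m$. We need the following published results.

**Lemma 3.1.** *Let $Y\sim\mathcal W(m,\nu)$ with $|m-n|,|\nu-p|\le\sqrt n$.*

(a) [12] *Any two bounded nondecreasing functions of the ordered eigenvalues have nonnegative covariance.*

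(b) [13] *Superimpose independent spectra from $\mathcal W(m,\nu)$ and $\mathcal W(m+1,\nu+1)$. The second, fourth, … points have the law of the spectrum of the complex analogue of $\mathcal W(m,\nu)$.*

(c) [14, 15] *In that complex ensemble, the number of eigenvalues at most $t$ is distributed as a sum of independent Bernoulli variables. Its mean is $\mu(t)+O(1)$, uniformly in $t$.*

(d) [16] *The variable $n^{2/3}(\lambda_1(Y)-E_-)$ is bounded in probability.*

(e) [17, 18] *We have $\frac E2I\preceq Y\preceq4I$ except with probability $e^{-cn}$. Every fixed moment of $\|Y\|$ and $\|Y^{-1}\|$ is $O(1)$.*

For $m=n$ and $\nu=p$, the normalized Marchenko–Pastur integrals of $(x-E)^{-1}$, $x^{-1}$ and $x^{-2}$ are, respectively,
$$
\frac1{s(1-s)},\qquad \frac1{1-s^2},\qquad \frac1{(1-s^2)^3}. \tag{3.1}
$$

We also use Gaussian concentration: a $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2K^2/2}$. By the Cauchy–Schwarz and Jensen inequalities, every event $\mathcal A$ then satisfies
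$$
\frac{\mathbb E[e^f\mathbf 1_{\mathcal A}]}{\mathbb Ee^f}\le e^{K^2}\,\mathbb P(\mathcal A)^{1/2}. \tag{3.2}
$$

The lower edge of $\mathcal W(n-j,p+j-1)$ is
$$
E_j=\frac{(\sqrt{p+j-1}-\sqrt{n-j})^2}{p}=E+\eta(j)+O(1/n).
$$
For $Y$ of order $n-j$, define
$$
\Sigma_t(Y)=\frac Ep\sum_i\big((\lambda_i(Y)-E_j)_++\eta(t)\big)^{-2}.
$$

**Lemma 3.2.** *Let $k_0\le t\le\sqrt n$. If $Y\sim\mathcal W(n-j,p+j-1)$, then $|\rho(t)\Sigma_t(Y)-1|\le\theta$ except with probability $n^{-30}$. If $Y$ is $j$-tilted, then $\rho(t)\Sigma_t(Y)\ge1-\theta$ except with the same probability.*

*Proof.* We use the counting argument of [19]. Let $N(x)$ count the eigenvalues at most $x$. Deleting one row and one column of the Gaussian factor changes this count by at most two. By Lemma 3.1(b), the average of two independent copies of $N(x)$ is therefore within $O(1)$ of the complex count.

Consequently, the square of either tail probability of $N(x)$ is bounded by the corresponding tail of the complex count, shifted by $O(1)$. Lemma 3.1(c), Bernstein's inequality and a union bound over the quantiles of $\mu$ give
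$$
|N(x)-\mu(x)|\le\tfrac\theta2\mu(x)+C_\theta\log n\qquad\text{for all }x,
$$
except with probability $n^{-30}$.

With $\eta=\eta(t)$,
$$
\Sigma_t(Y)=\frac Ep\int_0^\infty\frac{2N(E_j+x)}{(x+\eta)^3}\,dx .
$$
If $N$ is replaced by $\mu$, the right side is asymptotic to
$$
\frac{\sqrt s}{\pi}\int_0^\infty\frac{\sqrt x\,dx}{(x+\eta)^2}=\frac1{\rho(t)}.
$$
The term $C_\theta\log n$ contributes a relative error $O(C_\theta\log n/(n\eta^{3/2}))=O(C_\theta B^{-3/2})$. This proves the first claim.

The eigenvalue density of (2.1), divided by that of $\mathcal W(n-j,p+j-1)$, is proportional to
$$
(\det\Lambda)^{l-j}\ \mathbb E_U\prod_{i=1}^l\det\big(I+S_i^{1/2}U\Lambda^{-1}U^TS_i^{1/2}\big).
$$
Here $\Lambda$ is the diagonal matrix of eigenvalues and $U$ is Haar orthogonal. This ratio is nonincreasing in each eigenvalue, whereas the indicator of $\{\rho(t)\Sigma_t<1-\theta\}$ is nondecreasing. By Lemma 3.1(a) and truncation, tilting cannot increase the probability of that event. ∎

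The next lemma adapts the eigenvector delocalization argument of Erdős, Schlein and Yau [20].

**Lemma 3.3.** *Let $Y$ be $j$-tilted. Fix $z\in\mathcal I$, a matrix $D\succeq zI$ and a unit vector $y$. Except with probability $n^{-25}$, the condition $D\preceq Y\preceq5I$ implies*
$$
|y^Tx|\le(1+\theta)\sqrt{\rho_j}\,\big(\|x\|+n\|(Y-D)x\|\big)\qquad\text{for all }x.
$$

*Proof.* Take $y=e_1$, and write $Z=Y-D$ and $\eta=\eta(j+k_0)$. Define $R=\max(Z_{22},\eta)^{-1}$ by spectral calculus. When $Z\succeq0$, we have $\|RZ_{22}\|\le1$ and $\|R\|\le n$. The identity $(Zx)_2=x_1Z_{21}+Z_{22}x_2$ gives
$$
|x_1|\,\|RZ_{21}\|\le\|x\|+n\|Zx\|. \tag{3.3}
$$
It remains to bound $\|RZ_{21}\|$ from below.

For large $B$ we have $E_j-z\le\eta$. Interlacing gives $\lambda_i(Z_{22})\le\lambda_{i+1}(Y)-z$, and hence
$$
\max(\lambda_i(Z_{22}),\eta)\le(\lambda_{i+1}(Y)-E_j)_++\eta .
$$
The one omitted term of $\Sigma_{j+k_0}(Y)$ is $O(1/(n\eta^2))=o(1/\rho_j)$. By Lemma 3.2, except with probability $n^{-30}$,
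$$
\frac zp\operatorname{tr}R^2\ge\frac{1-\theta/4}{\rho_j}. \tag{3.4}
$$

Write $Y_{21}=Y_{22}^{1/2}\omega/\sqrt p$ and $t=Y_{11}-\|\omega\|^2/p$. Condition on $Y_{22}$ and $t$. We may assume (3.4), $zI\preceq Y_{22}\preceq5I$ and $t\ge z$, since the last two conditions follow from $D\preceq Y\preceq5I$.

Without tilting, $\omega$ is conditionally standard Gaussian. Then $\mathbb E\|RZ_{21}\|^2\ge(z/p)\operatorname{tr}R^2$, and $\|RZ_{21}\|$ is $\sqrt{5/p}\,\eta^{-1}$-Lipschitz in $\omega$. It is therefore at least $(1+\theta)^{-1}\rho_j^{-1/2}$, except with probability $2\exp(-c\theta^2n\eta^{3/2})\le n^{-60}$.

Up to a constant, each tilting factor equals
$$
t+\min_x\Big\{\big\|\omega/\sqrt p+Y_{22}^{1/2}x\big\|^2+(1,x)^TS_i(1,x)\Big\}=t+F_i(\omega)^2,
$$
where $F_i$ is $p^{-1/2}$-Lipschitz. The logarithm of the product thus has Lipschitz constant at most $j/\sqrt{pz}\le1$. By (3.2), the tilted failure probability is at most $e\,n^{-30}$. Now apply (3.3). ∎

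The direction produced by a solve depends on $Y$, so Lemma 3.3 does not apply to it directly. The quantities we need are governed by a single scalar, whatever the matrix $S$.

**Lemma 3.4.** *Let $Y$ be $j$-tilted. Fix $z\in\mathcal I$, $S\succeq0$, $y\ne0$, and $M\succeq0$ of rank at most $\sqrt n$. Let $\Pi$ be the orthogonal projector onto the range of $M$, and let $v$ be the unit vector along $(Y+S)^{-1}y$.*

*There is $\chi\in[0,s]$ with the following property. Put $\beta=1-s\chi$ and $h=Yv-\beta v$. Except with probability $e^{-c_\theta n}$, the condition $zI+M\preceq Y\preceq5I$ implies*
$$
\big|\|h\|^2-\beta^2s^2\big|\le\theta,\quad |v^Th+\beta s\chi|\le\theta,\quad \|\Pi h\|\le\theta,\quad \|M\|\le s(1-s)+\theta .
$$

*Proof.* First let $l=0$ in (2.1). Then $Y=G^TG$, with $G$ of size $\nu\times m$, $\nu=p-j-1$ and $m=n-j$. Put $R=(Y+S)^{-1}$, $w=Ry$ and $r=Gw$. Scale $y$ so that $y=(I+S)y_0$ with $\|y_0\|=1$. Then
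$$
w=y_0+R(I-Y)y_0,\qquad y_0=w+(I+S)^{-1}(Y-I)w .
$$
Thus $c\le\|w\|\le C$ on $\Omega=\{G:\frac E2I\preceq Y\preceq5I\}$.

For a fixed unit vector $e$, consider
$$
\|w\|^2,\quad\|r\|^2,\quad\|Yw\|^2,\quad e^Tw,\quad e^TYw,\quad \operatorname{tr}R/p,\quad\operatorname{tr}(RY)/p .
$$
By the resolvent identity, these are $C$-Lipschitz on $\Omega$ in the Frobenius norm, uniformly in $S$. They are everywhere bounded by a fixed polynomial in $\|Y\|$ and $\|Y^{-1}\|$. Extend them from $\Omega$ to Lipschitz functions and use Lemma 3.1(e). Each has variance $O(1/n)$ and lies within any fixed distance of its mean, except with exponentially small probability.

To find the means, write $\partial_{ai}=\partial/\partial G_{ai}$ and $\xi_{ai}=r_ae_i+w_iG^Te_a$. Then
$$
\partial_{ai}w=-R\xi_{ai},\qquad \partial_{ai}(Yw)=(I-YR)\xi_{ai}.
$$
For a vector function $f$, Gaussian integration by parts in $f^TYw=\sum_{a,i}G_{ai}r_af_i$ gives
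$$
\mathbb Ef^TYw=\frac1p\,\mathbb E\Big[(\nu-\operatorname{tr}RY)f^Tw-f^TRYw+\sum_{a,i}r_a\partial_{ai}f_i\Big]. \tag{3.5}
$$
Let $\beta=1-\mathbb E\operatorname{tr}(RY)/p\in[1-s^2,1]$ and $\tau=\mathbb E\operatorname{tr}R/p$. The choices $f=e$, $w$ and $Yw$ give, up to $o(1)$,
$$
\mathbb Ee^TYw=\beta\,\mathbb Ee^Tw,\qquad (1+\tau)\mathbb E\|r\|^2=\beta\,\mathbb E\|w\|^2,\qquad \mathbb E\|Yw\|^2=(2\beta-1+s^2)\mathbb E\|r\|^2 .
$$
Identity (3.5) holds for every $y$. Taking $y=f=e_i$ and summing over $i$ gives $1-\beta=\beta\tau+o(1)$.

Therefore $v^TYv$ concentrates at $\beta^2$, $\|Yv\|^2$ at $\beta^2(2\beta-1+s^2)$, and $e^Th$ at $0$. This proves the first two inequalities. The third follows by taking $e$ in a $1/2$-net of the unit sphere of the range of $M$, with at most $5^{\sqrt n}$ points.

For the fourth, let $e$ be a top unit eigenvector of $M$. Put $\phi(x)=((x-E)_++\epsilon)^{-1}$ for a small fixed $\epsilon>0$. Under the stated condition, $\phi(Y)^{-1}\succeq Y-zI\succeq\|M\|ee^T$, so $\|M\|\,e^T\phi(Y)e\le1$. The form $e^T\phi(Y)e$ is bounded and is Lipschitz on $\Omega$. By orthogonal invariance it concentrates at the normalized Marchenko–Pastur integral of $\phi$. By (3.1), this integral tends to $1/(s(1-s))$ as $\epsilon\to0$.

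Finally, on $\Omega$ the function $\sum_i\log\det(Y+S_i)$ is $Cj$-Lipschitz in the standard Gaussian matrix $\sqrt p\,G$. Let $f$ be a Lipschitz extension. Since $j^2=o(n)$, (3.2) gives $\mathbb E[e^f\mathbf 1_\Omega]\ge\frac12\mathbb Ee^f$. By (3.2) again, a subset of $\Omega$ with probability $e^{-cn}$ has tilted probability at most $2e^{C^2j^2-cn/2}$. ∎

**Lemma 3.5.** *Let $Y$ be $j$-tilted with $j\le n^{0.48}$, and let $D=zI+M$ with $z,M$ as in Lemma 3.4. Let $v$ be a fixed unit vector or the vector of Lemma 3.4. Except with probability $n^{-20}$, the condition $D\preceq Y\preceq5I$ implies*
$$
|v^Tx|\le(1+\theta)\sqrt{\kappa\rho_j}\,\|x\|+n\|(Y-D)x\|\qquad\text{for all }x. \tag{3.6}
$$

*Proof.* For fix $v$, use Lemma 3.3. Otherwise put
$$
Z=Y-D,\qquad a=v^TZv,\qquad \zeta=Zv-av .
$$
Apply Lemma 3.4 with a small $\theta'$. The relations up to (3.7) hold with errors $O(\theta')$, which we suppress.

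Since $\Pi h=0$, we have $\|(I-\Pi)v\|\ge|v^Th|/\|h\|=\chi$. We can therefore write
$$
v^TMv=s(1-s)(1-\chi^2)-st,\qquad t\ge0 .
$$
Now $Zv=(\beta-z)v+h-Mv$ and $\|Mv\|^2\le s(1-s)v^TMv$. Hence
$$
a=\beta^2-E-v^TMv=s\big[(1-\chi)^2+t\big]
$$
and
$$
\begin{aligned}
\|\zeta\|^2&\le\beta^2s^2+s(1-s)v^TMv-(\beta s\chi+v^TMv)^2\\
&=s^2\big[(1-\chi)^2(1-\chi^2)+t(1-s+2\chi-2\chi^2)-t^2\big].
\end{aligned}
$$
Since $\chi\le s$, the coefficient of $t$ in the last bracket is at most $2(1-\chi^2)$. It follows that
$$
a\ge s(1-s)^2,\qquad \frac{\|\zeta\|^2}{a^2}\le\frac{1+\chi}{1-\chi}\le\kappa . \tag{3.7}
$$

Let $Y'$ and $Z'$ be the Schur complements of $Y$ and $Z$ on $v^\perp$. The vector $\zeta$ and the matrix $D'=Y'-Z'$ are determined by the answer to the solve. If $D\preceq Y\preceq5I$, then $D'\preceq Y'\preceq5I$, and superadditivity of Schur complements gives $D'\succeq zI$. By Lemma 2.1(i), we may condition on the answer and apply Lemma 3.3 to $Y'$, $D'$ and the direction of $\zeta$.

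Write $x=(v^Tx)v+x'$. Then
$$
a\,v^Tx=v^TZx-\zeta^Tx',\qquad \|Z'x'\|\le(1+\|\zeta\|/a)\|Zx\| .
$$
Thus
$$
|v^Tx|\le C\|Zx\|+(1+O(\theta'))\sqrt{\kappa\rho_{j+1}}\,\big(\|x\|+Cn\|Zx\|\big).
$$
Since $\rho_{j+1}/\rho_j\to1$ and $\rho_j\to0$, this implies (3.6). ∎

## 4 The Optimal Number of Solves

Define
$$
k_*=\frac{(1-s)^{1/3}}{1+s}\,n^{1/3}\Big(\frac32\log\frac1\varepsilon\Big)^{2/3},\qquad\text{so that}\qquad \frac\kappa2\int_0^{k_*}\rho(t)\,dt=\log\frac1\varepsilon .
$$
The sharp results concern tolerances $\varepsilon=\varepsilon_n$ with
$$
\frac{\log(1/\varepsilon)}{\log n}\to\infty,\qquad \log(1/\varepsilon)\le n^{1/5}. \tag{4.1}
$$
In this range $k_0=o(k_*)$ and $k_*=O(n^{7/15})$.

### 4.1 A Lower Bound for Arbitrary Regularization Matrices

**Theorem 1.** *Consider the Gaussian problem of Section 2 and fix $\theta\in(0,1)$. There is $B$ such that every $k$-query method with $k\le n^{0.48}$ satisfies*
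$$
\frac{\|\hat x-x_*\|}{\|x_*\|}\ge\exp\Big(-(1+\theta)\frac\kappa2\sum_{j=0}^k\rho_j\Big) \tag{4.2}
$$
*with probability $1-o(1)$, uniformly over the methods. In particular, with probability $1-o(1)$:*

(a) *under (4.1), the relative error exceeds $\varepsilon$ if $k\le(1-\theta)k_*$;*

(b) *the relative error exceeds $1/2$ if $k\le c(n/\log n)^{1/3}$, for a suitable $c>0$.*

*Proof.* The method knows $\lambda$ exactly, whereas Lemma 2.1 assumes a fixed input. Steps 1–3 deal with this dependence. We fix the independent randomness throughout.

*Step 1: rounding $\lambda$.* Represent a query by $(t,S,y)$, with $t\in[0,1]$ and $S\succeq0$, and its answer by $(w,Pw)$, where
$$
w=(tP+(1-t)I+S)^{-1}y .
$$
This is a solve if $t>0$ and a product if $t=0$. The queries form a closed convex set, and the answer depends continuously on the query.

Apply the theorems of Lusin and Tietze, followed by projection onto this convex set. They make all decision maps continuous while changing the run only with arbitrarily small probability. For the continuous method, replace the input $\lambda$ by $z=\Delta\lfloor\lambda/\Delta\rfloor$. The resulting output converges to the original one as $\Delta\to0$.

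It thus suffices to prove (4.2) for methods that receive $z$, uniformly in $0<\Delta\le e^{-n}$. Append the product $P\hat x$ as a last query, and put $\delta_j=\operatorname{dist}(u,V_j)$. If $v_j$ is the unit vector added to $V_j$, then
$$
\frac{\|\hat x-x_*\|}{\|x_*\|}\ge\frac{\delta_{k+1}}{\delta_0},\qquad \delta_{j+1}^2=\delta_j^2-(v_j^Tu)^2 . \tag{4.3}
$$

*Step 2: one grid point.* Fix a grid point $z\in\mathcal I$, and run the method with this input on every $W$. Fix a small $\theta'>0$, an index $j\le k$, and a power of two $\delta\in[\frac12e^{-n/10},1]$. Let $\mathcal B_{z,j,\delta}$ be the event
$$
z<\lambda<z+\Delta,\qquad W\preceq4I,\qquad \delta\le\delta_j<2\delta,\qquad |v_j^Tu|>(1+2\theta')\sqrt{\kappa\rho_j}\,\delta_j .
$$
On this event, the Schur complement of $W-zI$ on $V_j^\perp$ is $Z=Y_j-D\succ0$, where
$$
D=zI+W_{21}\big((W_{11}-zI)^{-1}-W_{11}^{-1}\big)W_{21}^T .
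$$
The matrix $D-zI$ is known, positive semidefinite and of rank at most $j+1$.

Let $x$ be the normalized projection of $u$ on $V_j^\perp$. Then
$$
x^TZx\le\frac{u^T(W-zI)u}{\delta_j^2}\le\tau:=\frac\Delta{\delta^2}\le4e^{-4n/5}.
$$
Hence $0<\lambda_1(Z)\le\tau$ and $\|Zx\|\le2\sqrt\tau$.

Condition on the data after $j$ queries, and let $\mathcal A$ be the set of matrices $Y_j$ for which $\mathcal B_{z,j,\delta}$ occurs. Consider the translates $\mathcal A+i\tau I$ for integers $0\le i\le n^{-3}/\tau$. They have three properties.

- They are disjoint, because $\lambda_1(Y_j-D)$ lies in disjoint intervals.
- By (2.1), each has conditional probability at least half that of $\mathcal A$. Indeed, the determinants increase, and the exponential is multiplied by at least $e^{-p/(2n^2)}$.
- Each lies in the exceptional event of Lemma 3.5 with parameter $\theta'$. Translation changes $v_j$ by $O(n^{-3})$ and leaves $n\|Zx\|=O(n^{-2})$. Both are much smaller than $\theta'\sqrt{\rho_j}$.

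The conditional probability of $\mathcal A$ is therefore at most $2n^{-17}\tau$.

On $\mathcal B_{z,j,\delta}$, a unit vector $y\in V_j$ making the smallest angle with $u$ satisfies
$$
|y^T(W-zI)y|\le17\delta^2,\qquad \|(W-zI)y\|^2\le68\delta^2 . \tag{4.4}
$$
Let $\mathcal E_z$ be the event that some unit vector in $V_j$ satisfies (4.4). This event is determined by the data, so
$$
\mathbb P(\mathcal B_{z,j,\delta})\le2n^{-17}\Delta\,\delta^{-2}\,\mathbb P(\mathcal E_z). \tag{4.5}
$$

*Step 3: summing over the grid.* Let $\gamma$ be the smallest spacing between eigenvalues of $W$. Write the eigenvalues of $W-zI$ as $t_i$, with $t_1$ of least modulus. Then $|t_i|\ge\gamma/2$ for $i\ne1$. In the eigenbasis, (4.4) gives
$$
|t_1|\le\sum_iy_i^2|t_i|\le\Big|\sum_iy_i^2t_i\Big|+\frac4\gamma\sum_iy_i^2t_i^2\le C\delta^2(1+\gamma^{-1}).
$$
This necessary condition does not involve the method. For each $W$, it holds at no more than $Cn\delta^2(1+\gamma^{-1})/\Delta$ grid points.

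To bound $\mathbb E\gamma^{-1}$, let $\gamma_i=\lambda_{i+1}(W)-\lambda_i(W)$, and add $t>0$ to all eigenvalues after the $i$th. This map preserves order and volume. It multiplies the joint eigenvalue density by at least $e^{-pnt/2}(1+t/\gamma_i)$. Integrating and letting $t\to0$ gives $\mathbb E\gamma_i^{-1}\le pn/2$. Hence
$$
\mathbb E\gamma^{-1}\le Cn^3 . \tag{4.6}
$$
It follows that $\sum_z\Delta\,\mathbb P(\mathcal E_z)\le Cn^4\delta^2$. There are at most $n$ values of $j$ and at most $n$ values of $\delta$. By (4.5), the union of all $\mathcal B_{z,j,\delta}$ has probability $O(n^{-11})$.

*Step 4: conclusion.* By Lemma 3.1(d,e), with probability $1-o(1)$ the rounded input lies in $\mathcal I$ and $W\preceq4I$. Since $u$ has a uniformly distributed direction, we may also assume $\delta_0\ge1/2$.

If none of the events $\mathcal B_{z,j,\delta}$ occurs, induction in (4.3) gives $\delta_j\ge e^{-n/10}$ and
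$$
\delta_{j+1}^2\ge\big(1-(1+2\theta')^2\kappa\rho_j\big)\delta_j^2\qquad(0\le j\le k).
$$
Since $\max_j\rho_j\to0$, a sufficiently small $\theta'$ yields (4.2).

In case (a), the negative of the exponent in (4.2) is at most
$$
(1+\theta)(1-\theta+o(1))^{3/2}\log(1/\varepsilon)<\log(1/\varepsilon).
$$
In case (b), it is at most $Cc\sqrt B+o(1)$, which is below $\log2$ for small $c$. ∎

### 4.2 Optimality of the RBRS Preconditioner

**Theorem 2.** *Consider the Gaussian problem of Section 2, assume (4.1), and fix $\theta\in(0,1)$. Apply unrestarted GMRES to the augmented system from $(d,0,0)$, right-preconditioned by RBRS with $S=\sigma I$ and $0<\sigma\le n^{-1/3}$. After $k=\lceil(1+\theta)k_*\rceil$ steps, the relative error in $x$ is at most $\varepsilon$ with probability $1-o(1)$.*

*Proof.* First consider $\sigma=0$, and put
$$
V_j=\operatorname{span}\{e_{n+1},P^{-1}g,\dots,P^{-j}g\},\qquad \delta_j=\operatorname{dist}(u,V_j).
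$$
Almost surely $g$ is cyclic for $P$. Let $y$ be its normalized projection on $V_j^\perp$. Since $WV_j\subset V_j+\operatorname{span}(g)$, the range of $W_{21}$ lies in $\operatorname{span}(y)$.

Consequently, if $(W-zI)x\in V_j+\operatorname{span}(g)$, then the projection $x'$ of $x$ on $V_j^\perp$ satisfies $(Y_j-zI)x'\in\operatorname{span}(y)$. Taking $x=P^{-j-1}g$ and $z=0$ shows that the next direction is $Y_j^{-1}y$. Induction with Lemma 2.1(i) now gives $Y_j\sim\mathcal W(n-j,p+j-1)$, independently of $y$. Taking $x=u$ and $z=\lambda$ gives, whenever $\delta_j>0$ and $Y_j\succ\lambda I$,
$$
1-\frac{\delta_{j+1}^2}{\delta_j^2}=\frac{\big(y^TY_j^{-1}(Y_j-\lambda I)^{-1}y\big)^2}{(y^TY_j^{-2}y)\,\big(y^T(Y_j-\lambda I)^{-2}y\big)}. \tag{4.7}
$$

Fix $\theta'>0$, and let $\theta'k_*\le j\le k$. The following estimates hold in probability, uniformly over deterministic choices of $j$. By Lemma 3.1(d), simultaneously for all $i$,
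$$
\lambda_i(Y_j)-\lambda=(1+o(1))\big((\lambda_i(Y_j)-E_j)_++\eta(j)\big).
$$
After this substitution, the weights in the three quadratic forms of (4.7) depend only on the spectrum of $Y_j$. In each form the largest weight is negligible compared with their sum, because $n\eta(j)^{3/2}\to\infty$.

The coordinates of $y$ in the eigenbasis are uniform on the sphere. By Chebyshev's inequality, each form is therefore asymptotic to its normalized trace. Lemma 3.2 and (3.1) give
$$
y^T(Y_j-\lambda I)^{-2}y=\frac{1+o(1)}{s^2E\rho(j)},\qquad y^TY_j^{-2}y=\frac{1+o(1)}{(1-s^2)^3}.
$$
Truncating the integrand and using (3.1) also gives
$$
y^TY_j^{-1}(Y_j-\lambda I)^{-1}y\ge\frac{1-o(1)}{Es(1-s^2)} .
$$
Thus (4.7) is at least $(1-o(1))\kappa\rho(j)$.

By Markov's inequality, this bound holds for all but $o(k_*)$ of these indices, with probability $1-o(1)$. The remaining steps do not increase $\delta_j$. Since $\theta'$ is arbitrary,
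$$
\delta_k/\delta_0\le\varepsilon^{1+\theta} \tag{4.8}
$$
with probability $1-o(1)$.

Now let $\sigma>0$. The initial GMRES residual is $(0,g,0)$, and
$$
\mathcal K\mathscr P^{-1}(0,r,0)=\big(0,H(P+\sigma I)^{-1}r,0\big).
$$
GMRES therefore minimizes $\|H(x_*-x)\|$ over $x\in\operatorname{span}\{(P+\sigma I)^{-i}g:1\le i\le k\}$. The errors available in this space are exactly
$$
(\lambda+\sigma)^k(P+\sigma I)^{-k}\psi(P)x_*,\qquad \deg\psi\le k,\quad\psi(\lambda)=1 .
$$
Choose the polynomial that minimizes the Euclidean error for $\sigma=0$. By (4.8), the relative error of GMRES is at most
$$
\|H\|\,\|H^{-1}\|\,(1+\sigma/\lambda)^k\,\varepsilon^{1+\theta}.
$$

For a unit vector $x\perp e_{n+1}$,
$$
x^THx\ge\gamma\big(1-(u^Tx)^2\big)\ge\gamma u_{n+1}^2 .
$$
By (4.6) and the uniform direction of $u$, we have $\|H\|\|H^{-1}\|\le n^6$ with probability $1-o(1)$. With the same probability, $k\sigma/\lambda=O(\log^{2/3}(1/\varepsilon))$. Under (4.1), the factors preceding $\varepsilon^{1+\theta}$ are thus $\varepsilon^{-o(1)}$. ∎

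**Remark 2.** Taking $\log(1/\varepsilon)=(\log n)^{3/2}$ in Theorem 2 gives $O(n^{1/3}\log n)$ steps. Together with Theorem 1(b), this shows that the optimal count is $n^{1/3+o(1)}$ at every fixed tolerance $0<\varepsilon\le1/2$.

## 5 Application to the TLS Test Problem

**Example 1.** The first test family in [5] has $p=2n$, $S=0.1I$, and
$$
X=\widetilde X+\epsilon_0F,\qquad d=\widetilde X\mathbf 1_n+\epsilon_0f .
$$
Here $\epsilon_0=10^{-4}$, and $\widetilde X$ has singular values $1,1/2,\dots,1/n$. The entries of $F$ and $f$ are uniformly distributed in [5]. Take them instead to be independent standard Gaussians. Assume also that $\|\widetilde X\mathbf 1_n\|$ is bounded, as it is when the right singular vectors are the coordinate vectors.

The likelihood ratio of this model to the centered Gaussian model has second moment
$$
\exp\big(\|[\widetilde X\ \ \widetilde X\mathbf 1_n]\|_F^2/\epsilon_0^2\big)=O(1).
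$$
By the Cauchy–Schwarz inequality, events of probability $o(1)$ keep that property. Dividing the data by $\epsilon_0\sqrt p$ leaves $x_*$ unchanged and turns $S=0.1I$ into $\sigma I$ with $\sigma=O(1/n)$.

Both theorems therefore apply. Under (4.1), the optimal count is asymptotic to
$$
k_*\approx0.51\,n^{1/3}\log^{2/3}(1/\varepsilon),
$$
and RBRS attains it. At a fixed tolerance $\varepsilon\le1/2$, no query method has a bounded count on this family. These statements are asymptotic and make no prediction for the sizes $n\le2048$ tested in [5].

## 6 Conclusions

For Gaussian TLS problems and tolerances satisfying (4.1), we have determined the optimal number of products and regularized solves, including the leading constant. RBRS with a small scalar regularization is optimal. Dense, random or adaptively learned regularization matrices cannot improve that constant. In particular, the spectral bounds of [5] cannot be strengthened to a dimension-independent iteration count within this class of methods.

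At a fixed tolerance our two bounds differ by a power of $\log n$. Closing this gap and treating non-Gaussian data remain open.
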